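\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage{cite}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\makeatletter
\@ifundefined{proof}{%
  \newenvironment{proof}{\par\noindent\textit{Proof:}\ }%
    {\hfill$\square$\par}%
}{}
\makeatother

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\adj}{adj}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\el}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
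\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rex}{\rho_{\rm ex}}
\newcommand{\rqmi}{\rho_{\rm qmi}}

\title{\LARGE \bf
A Worst-Case Dichotomy for Outer Approximation of Convex Noise Sets\\
by Matrix Ellipsoids in Data-Driven Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Controller design from noisy data by the matrix S-lemma is lossless when the noise set is a matrix ellipsoid. Other noise sets, such as Minkowski sums, are commonly enclosed in the solution set of a quadratic matrix inequality (QMI) first. This paper determines how much the best such enclosure can lose in the worst case. We consider any compact convex noise set with nonempty interior, $n\ge2$ states, $m$ inputs, and at least $2n+m$ samples, which need not lie on one trajectory. For exogenous disturbances, we prove a dichotomy. Either the noise set is itself a matrix ellipsoid, or every stabilizable system can generate data that identify it uniquely although every outer matrix ellipsoid admits an unstabilizable system. In the second case, if the noise keeps a relative margin $\delta$ from its bound, the worst-case inflation of the model uncertainty lies between the orders $\delta^{-1/2}$ and $\delta^{-1}$. Both exponents and the sample threshold are sharp. For general data perturbations with at least two noise channels, including measurement noise, either one fixed matrix ellipsoid is exact for all data or the inflation is unbounded. A Minkowski sum of matrix ellipsoids is on the exact side only if its summands are homothetic. The proofs rest on a new characterization of matrix ellipsoids among convex bodies.
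\end{abstract}

\section{INTRODUCTION}

Matrix ellipsoids are the standard description of bounded noise in data-driven control. If the matrix of noise samples lies in such a set, the systems that explain the data satisfy one quadratic matrix inequality (QMI). The matrix S-lemma then turns robust controller design into a linear matrix inequality (LMI) without any loss~\cite{waarde2022,waarde2023}. The same holds when the states and inputs are also corrupted by measurement noise~\cite{kaminagaTAC}.

Many natural noise models are not matrix ellipsoids. Bounds on each sample, bounds on each entry, and superpositions of several sources all lead to Minkowski sums of matrix ellipsoids~\cite{kaminagaTAC}. The usual response is to enclose the noise set in a single QMI. The enclosure can be computed in advance, for example by minimizing its volume~\cite{kaminagaScalable,kaminagaConvex}, or optimized together with the controller~\cite{bisoffi2021,berberich2023,kaminagaTAC}. Kaminaga and Sasahara~\cite{kaminagaConvex} reduce a relaxation of volume minimization to a small convex program. In their experiments, it is much faster than joint optimization and gives weaker guarantees.

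That comparison is between two approximations. It leaves open how far either is from what the data actually imply. One might expect that a well-chosen enclosure overestimates the model uncertainty by a bounded factor, at least when the noise set is close to a matrix ellipsoid. We therefore ask which noise sets admit such a bound when the enclosure may be any valid QMI, chosen after seeing the data and at unlimited computational cost.

We show that bounded loss occurs only when there is no loss at all. Our results concern compact convex noise sets with nonempty interior, $n\ge2$ states, $m$ inputs, at least two noise channels, and $T\ge2n+m$ samples. They are worst-case statements over data sets whose samples, as in~\cite{kaminagaConvex}, need not form a single trajectory.

For exogenous disturbances, suppose that the noise set is not a matrix ellipsoid. Then every stabilizable system can generate data that determine it uniquely, while no outer QMI leads to a quadratically stabilizing controller (Theorem~\ref{thm:main}). The failure persists under small changes of the data. If the noise keeps a relative margin $\delta$ from the boundary of the noise set, the worst-case ratio between the approximated and exact uncertainty radii is at least of order $\delta^{-1/2}$ and at most of order $\delta^{-1}$. Both orders occur, and the dichotomy is false if $n=1$ or $T<2n+m$.

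For general data perturbations, either one data-independent matrix ellipsoid reproduces the set of consistent systems for all data, or the ratio is unbounded (Theorem~\ref{thm:general}). For Minkowski sums, the first case occurs exactly when all summands are homothetic (Proposition~\ref{prp:sum}). Thus, under our assumptions, joint optimization has bounded loss only for those sums on which the fast method of~\cite{kaminagaConvex} is already exact.

The reason is that a QMI tests the noise matrix along one direction at a time and allows a different noise matrix for each direction. Our main technical result, Theorem~\ref{thm:rigid}, shows that matrix ellipsoids are the only convex bodies of $q\times r$ matrices, $q>r\ge2$, whose exposed points remain identifiable under such tests.

\subsection*{Related Work}

The matrix S-lemmas in~\cite{waarde2022,waarde2023,kaminagaTAC} establish losslessness for a single matrix ellipsoid. For other noise models, the study in~\cite{bisoffi2021} uses one scalar multiplier per sample, and the study in~\cite{berberich2023} allows general classes of full-block multipliers~\cite{scherer2001}. These conditions, like those for Minkowski sums in~\cite{kaminagaTAC,kaminagaScalable,kaminagaConvex}, are sufficient conditions. Our lower bounds apply to every QMI that is valid on the noise set, and hence to all these noise descriptions. They do not apply to methods that impose the data before approximating. For example, the work in~\cite{huang2026} obtains lossless LMIs for Frobenius norm bounds by constructing a QMI from the set of consistent systems itself.

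Theorem~\ref{thm:rigid} belongs to the family of ellipsoid characterizations that goes back to Blaschke and Kakutani~\cite{kakutani1939,ivanov2025}. A close relative is Navarro's theorem that a finite-dimensional real normed space is Euclidean if all its extreme contractions are isometries~\cite{navarro1998}. In that result, the body is known in advance to be the unit ball of an operator norm. We assume no such structure, and no symmetry or smoothness. One step of our proof adapts the classical idea that two families of mutually intersecting lines lie on a quadric.

\subsection*{Notation and Organization}
We write $\mathbb{S}^n$ and $\mathbb{S}_{++}^n$ for the symmetric and positive definite $n\times n$ matrices. The symbol $\norm{\cdot}$ stands for the Euclidean or spectral norm, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms, and $\B$ for the spectral-norm unit ball. We set $\ip{M}{X}=\tr(M^\top X)$ and denote the pseudoinverse by $Z^\dagger$. An isometry is a matrix with orthonormal columns. A convex body is a compact convex set with nonempty interior. Products with sets are taken elementwise, so that $\cK y=\{Xy\mid X\in\cK\}$.

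Section~\ref{sec:pre} introduces the objects used throughout. Section~\ref{sec:prob} defines the measure of conservatism and gives a lower bound for it. Section~\ref{sec:rigid} proves the geometric characterization, from which Section~\ref{sec:dich} derives the dichotomy. Section~\ref{sec:ex} treats standard noise models and sharpness, and Section~\ref{sec:con} gives concluding remarks.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Matrix Ellipsoids and Their Support Functions}

For $C\in\R^{q\times r}$, $Q\in\mathbb{S}_{++}^q$, and $R\in\mathbb{S}_{++}^r$, the set
\[
\begin{split}
\el(C,Q,R)&\coloneqq\{X\mid(X-C)^\top Q^{-1}(X-C)\preceq R\}\\
&=C+Q^{1/2}\B R^{1/2}
\end{split}
\]
is called a matrix ellipsoid. For a nonempty compact convex set $\cK\subset\R^{q\times r}$, define
\[
h_\cK(x,y)\coloneqq\max_{X\in\cK}x^\top Xy,\quad
\cF_\cK(M)\coloneqq\operatorname*{argmax}_{X\in\cK}\ip{M}{X}.
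\]
Thus, $h_\cK(\cdot,y)$ is the support function of $\cK y$. For $\el=\el(C,Q,R)$, we have
\begin{equation}\label{e:hell}
h_\el(x,y)=x^\top Cy+\sqrt{x^\top Qx}\,\sqrt{y^\top Ry},
\end{equation}
and we call any function of this form \emph{ellipsoidal}. By the definition of the spectral norm,
\begin{equation}\label{e:reflexive}
\el=\{X\mid x^\top Xy\le h_\el(x,y)\text{ for all }x,y\}.
\end{equation}
Recall that $D_1^\top D_1\preceq D_2^\top D_2$ if and only if $D_1\in\B D_2$. Hence, for any matrix $G$ with $r$ rows, $D\in\el G$ is equivalent to
\begin{equation}\label{e:douglas}
(D-CG)^\top Q^{-1}(D-CG)\preceq G^\top RG.
\end{equation}
In particular, $\el G$ is a matrix ellipsoid if $G$ has full column rank.

We use two standard facts about the convex function $M\mapsto\max_{X\in\cK}\ip{M}{X}$; see~\cite{schneider2014}. It is differentiable at $M$ if and only if $\cF_\cK(M)$ is a single point, which is then the gradient. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $M$.

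\subsection{Data-Driven Control Using Outer Approximations}\label{subsec:cnt}

We adopt the data perturbation model of~\cite{kaminagaTAC,kaminagaConvex} in transposed form. A system $x_+=Ax+Bu$ with $x\in\R^n$ and $u\in\R^m$ is identified with $\Theta=[A\ B]^\top\in\R^{d\times n}$, where $d=n+m$. The true system is $\Theta^*$. The rows of $Z^*\in\R^{T\times d}$ are the noise-free state-input samples. The measured successor states and state-input samples are the rows of
\begin{equation}\label{e:data}
Y=Z^*\Theta^*+W^*E_1^\top,\qquad Z=Z^*-W^*E_2^\top.
\end{equation}
Here, $E=[E_1^\top\ E_2^\top]^\top\in\R^{(n+d)\times r}$ is known, and the noise $W^*$ belongs to a known set $\cT\subset\R^{T\times r}$. Exogenous disturbances correspond to $E_1=I_n$ and $E_2=0$, and measurement noise to $E=I_{n+d}$.

With $G(\Theta)\coloneqq E_1^\top+E_2^\top\Theta$, the set of systems consistent with the data is
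\[
\Sigma(\cT)\coloneqq\{\Theta\mid Y-Z\Theta\in\cT G(\Theta)\}.
\]
A set of systems is \emph{quadratically stabilizable} if there are $K$ and $P\succ0$ such that $(A+BK)P(A+BK)^\top\prec P$ for all its members.

We call $\Phi\in\mathbb{S}^{r+T}$ a \emph{multiplier} if
\[
\mat{I_r\\W}^\top\Phi\mat{I_r\\W}\succeq0\quad\text{for all }W\in\cT.
\]
No definiteness is imposed on its blocks. Every multiplier gives the enclosure $\Sigma(\cT)\subseteq\Sigma_\Phi$, where
\[
\Sigma_\Phi\coloneqq\left\{\Theta\;\middle|\;
\mat{G(\Theta)\\Y-Z\Theta}^\top\Phi\mat{G(\Theta)\\Y-Z\Theta}\succeq0\right\}.
\]
The QMI of a matrix ellipsoid $\el\supseteq\cT$ defines a multiplier, and in that case $\Sigma_\Phi=\Sigma(\el)$ by~\eqref{e:douglas}. The two-stage and joint designs in~\cite{kaminagaConvex} both select a multiplier and guarantee the specification on $\Sigma_\Phi$. Combining several valid QMIs with nonnegative scalar weights is also covered, because multipliers form a convex cone.

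\section{PROBLEM FORMULATION AND A LOWER BOUND}\label{sec:prob}
\subsection{Problem Setting and Assumptions}

We measure a set of systems by its radius $\rho(\Sigma)\coloneqq\sup_{\Theta\in\Sigma}\norm{\Theta-\Theta^*}$ and compare
\[
\rex\coloneqq\rho(\Sigma(\cT)),\qquad
\rqmi\coloneqq\inf_{\Phi}\rho(\Sigma_\Phi).
\]
The infimum runs over all multipliers, so the choice may depend on the data and even on $\Theta^*$. Clearly, $\rqmi\ge\rex$. Our problem is to find all noise sets for which $\rqmi$ is bounded by a data-independent multiple of $\rex$.

\begin{ass}\label{ass}
The set $\cT$ is a convex body, $E$ has full column rank, $n\ge2$, $r\ge2$, and $T\ge2n+m$.
\end{ass}

\subsection{Systems That No Multiplier Can Exclude}

The following lemma shows that consistency along a single direction $y$ defeats all multipliers at once. Its proof is a rank-one completion of the kind used for the matrix S-lemma~\cite{waarde2023,kaminagaTAC}.

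\begin{lem}\label{lem:column}
Let $\norm{y}=1$, $\theta\in\R^d$, and $a\coloneqq\Theta^*y-\theta\ne0$. Suppose that
\begin{equation}\label{e:column}
Yy-Z\theta\in\cT(E_1^\top y+E_2^\top\theta).
\end{equation}
Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\rqmi\ge\norm{a}$.
\item If $\theta=[y^\top\ 0]^\top$, then no $\Sigma_\Phi$ is quadratically stabilizable.
\item If $E_2=0$ and $Z$ has full column rank, then, for every matrix ellipsoid $\el\supseteq\cT$, some $\Theta\in\Sigma(\el)$ satisfies $\Theta y=\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a multiplier $\Phi$, and set
\[
S=\mat{G(\Theta^*)\\Y-Z\Theta^*},\qquad c=\mat{-E_2^\top a\\Za}.
\]
Let $H_0=S^\top\Phi S\succeq0$, $b=S^\top\Phi c$, and $\kappa=-c^\top\Phi c$. Then $\Theta^*-aw^\top\in\Sigma_\Phi$ if and only if
\begin{equation}\label{e:Hw}
H_0+bw^\top+wb^\top-\kappa ww^\top\succeq0.
\end{equation}
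By~\eqref{e:column}, $Sy+c$ lies in the image of $[I\ W^\top]^\top$ for some $W\in\cT$. Therefore,
\begin{equation}\label{e:scalar}
y^\top H_0y+2b^\top y-\kappa\ge0.
\end{equation}

Suppose first that $\kappa>0$. Set $H=H_0+bb^\top/\kappa\succeq0$ and $s=1-b^\top y/\kappa$, so that~\eqref{e:scalar} reads $\kappa s^2\le y^\top Hy$. Define $g=sHy/(y^\top Hy)$ if $s\ne0$, and $g=0$ otherwise. The Cauchy--Schwarz inequality gives $H-\kappa gg^\top\succeq0$, which is~\eqref{e:Hw} for $w=b/\kappa+g$. Since $w^\top y=1$, the system $\Theta=\Theta^*-aw^\top\in\Sigma_\Phi$ satisfies $\Theta y=\theta$. Hence, $\rho(\Sigma_\Phi)\ge\norm{a}$. If $\theta=[y^\top\ 0]^\top$, this system has $y^\top A=y^\top$ and $y^\top B=0$, so it is not stabilizable. This case also proves (iii), where $\kappa=a^\top Z^\top Q^{-1}Za>0$.

Suppose next that $\kappa\le0$. Take $w=b$ if $b\ne0$, and any $w\ne0$ otherwise. By~\eqref{e:Hw}, $\Theta^*-taw^\top\in\Sigma_\Phi$ for all $t\ge0$, so $\rho(\Sigma_\Phi)=\infty$. A quadratically stabilizing gain $K$ must keep the closed-loop matrices bounded along this ray, which forces $[I\ K^\top]a=0$. If $\theta=[y^\top\ 0]^\top$, this means $(A^*+B^*K)^\top y=y$, a contradiction.
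\end{proof}

\section{CHARACTERIZATION OF MATRIX ELLIPSOIDS}\label{sec:rigid}

We now look for data that determine $\Theta^*$ but still satisfy~\eqref{e:column} with $a\ne0$. For a compact convex set $\cK\subset\R^{q\times r}$, we call $(M,y,v)\in\R^{q\times r}\times\R^r\times\R^q$ a \emph{witness} if $v\ne0$, $M^\top v=0$, and
\begin{equation}\label{e:witness}
\cF_\cK(M)y+v\subseteq\inte(\cK y).
\end{equation}
In the next section, the regressors will be orthogonal to $M$, so that the data reveal $\ip{M}{W^*}$. If $W^*$ is the only maximizer of this functional, the data reveal $W^*$ itself. Condition~\eqref{e:witness} says that $W^*y$ can nevertheless be moved by $v$.

\begin{thm}\label{thm:rigid}
Let $q>r\ge2$. A convex body $\cK\subset\R^{q\times r}$ has no witness if and only if it is a matrix ellipsoid.
\end{thm}

The proof uses three lemmas. The first describes how witnesses can be transferred and perturbed.

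\begin{lem}\label{lem:witness}
Let $\cK\subset\R^{q\times r}$ be compact and convex.
\begin{enumerate}[label=(\roman*)]
\item If $\cK G$ has a witness, then so does $\cK$. The set of $G\in\R^{r\times k}$ for which $\cK G$ has a witness is open.
\item If $q>r$ and $\cK$ has a witness, then it has one with $\norm{y}=1$, $\cF_\cK(M)=\{X_0\}$, and, for some $\gamma>0$,
\begin{equation}\label{e:growth}
\norm{X-X_0}_F^2\le4\gamma\ip{M}{X_0-X},\quad X\in\cK.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Condition~\eqref{e:witness} means that $x^\top(Xy+v)<h_\cK(x,y)$ for all unit vectors $x$ and all $X\in\cF_\cK(M)$. If $M_j\to M$, every limit of points in $\cF_\cK(M_j)$ belongs to $\cF_\cK(M)$. By compactness,~\eqref{e:witness} is therefore an open condition on $(M,y,v)$.

A triple $(M,y,v)$ satisfies~\eqref{e:witness} for $\cK G$ if and only if $(MG^\top,Gy,v)$ satisfies it for $\cK$. This proves (i).

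For (ii), we can perturb $M$ to have rank $r$ while keeping $M^\top v=0$, because $q-1\ge r$. For $M'$ close to this $M$, the orthogonal projection $v'$ of $v$ onto $\ker M'^\top$ is close to $v$, and $(M',y,v')$ is a witness. We may thus assume that $f(\cdot)=\max_{X\in\cK}\ip{\cdot}{X}$ has a second-order expansion at $M$. Then $\cF_\cK(M)=\{X_0\}$. Since $f$ is Lipschitz, there is $\gamma>0$ such that
\[
\ip{M+D}{X}\le f(M+D)\le\ip{M+D}{X_0}+\gamma\norm{D}_F^2
\]
for all $D$ and all $X\in\cK$. Taking $D=(X-X_0)/(2\gamma)$ gives~\eqref{e:growth}. Finally, divide $y$ and $v$ by $\norm{y}$.
\end{proof}

The second lemma is the central step.

\begin{lem}\label{lem:two}
Let $q\ge3$, and let $\cK\subset\R^{q\times2}$ be a convex body without a witness. Then $h_{F^\top\cK}$ is ellipsoidal for almost every $F\in\R^{q\times2}$.
\end{lem}
\begin{proof}
\emph{Step 1: Rank-one normals.}
Suppose that $\cF_\cK(M)=\{X\}$ and $y\ne0$. The affine space $Xy+\ker M^\top$ has positive dimension. If it met $\inte(\cK y)$, it would do so at a point other than $Xy$, which would give a witness. Hence, the two sets can be separated. The separating vector $x\ne0$ is orthogonal to $\ker M^\top$, so $x\in\im M$, and it satisfies $X\in\cF_\cK(xy^\top)$.

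For each invertible $H\in\R^{2\times2}$, the set $\cF_\cK(FH)$ is a singleton for almost every $F$. By Fubini's theorem, almost every $F$ has rank two and makes
\[
\cH\coloneqq\{H\mid\cF_\cK(FH)\text{ is a singleton}\}
\]
dense in $\R^{2\times2}$. Fix such an $F$, and let $\cS=F^\top\cK$, which is a convex body. For $H\in\cH$, let $U_H$ be the only element of $F^\top\cF_\cK(FH)=\cF_\cS(H)$. We say that $H'$ is \emph{normal} at $U_H$ if $U_H\in\cF_\cS(H')$. Two properties hold for every $H\in\cH$:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item For every $y\ne0$, there is a nonzero $x\in\im H$ such that $xy^\top$ is normal at $U_H$.
\item If $H'$ is normal at $U_H$, then $H+tH'\in\cH$ for all $t\ge0$.
\end{enumerate}
Property (P1) is the preceding paragraph with $M=FH$. Property (P2) holds because the unique maximizer of $\ip{FH}{\cdot}$ on $\cK$ also maximizes $\ip{FH'}{\cdot}$.

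\emph{Step 2: A sign rule.}
We claim that
\begin{equation}\label{e:sign}
\det H\cdot\det(U_H-S)>0,\quad H\in\cH,\ S\in\inte\cS.
\end{equation}
Set $D=U_H-S$. Every nonzero normal $xy^\top$ at $U_H$ satisfies $x^\top Dy>0$. If $\im H$ were contained in a line $\R x_0$, a nonzero $y$ with $x_0^\top Dy=0$ would contradict (P1). Thus, every element of $\cH$ is invertible.

Choose $y_1\ne0$, and obtain $x_1$ from (P1). Then choose $y_2\ne0$ with $x_1^\top Dy_2=0$, and obtain $x_2$ from (P1). The matrix $[x_1\ x_2]^\top D[y_1\ y_2]$ is triangular with positive diagonal. Hence, the normal $H'=x_1y_1^\top+x_2y_2^\top$ satisfies $\det H'\cdot\det D>0$. By (P2), the polynomial $\det(H+tH')$ has no zero on $t\ge0$. Its constant term $\det H$ and its leading coefficient $\det H'$ therefore have the same sign. This proves~\eqref{e:sign}.

\emph{Step 3: Two families of maximizers.}
Let $\cU_\pm$ be the closure of $\{U_H\mid H\in\cH,\ \pm\det H>0\}$. For $U\in\cU_+$ and $V\in\cU_-$, taking limits in~\eqref{e:sign} gives $\det(U-V)\ge0$ and $\det(V-U)\le0$. These determinants coincide for $2\times2$ matrices, so
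\begin{equation}\label{e:null}
\det(U-V)=0,\quad U\in\cU_+,\ V\in\cU_-.
\end{equation}
Every matrix $xy^\top$ is a limit of elements of $\cH$ with determinants of either prescribed sign. Consequently,
\begin{equation}\label{e:both}
h_\cS(x,y)=\max_{U\in\cU_+}x^\top Uy=\max_{V\in\cU_-}x^\top Vy.
\end{equation}

The determinant is a quadratic form of signature $(2,2)$ on $\R^{2\times2}$, with bilinear form $\beta(D,D')=\frac12\tr(\adj(D)D')$. In the rest of this proof, orthogonality refers to $\beta$. Let $\cA_\pm$ be the linear span of $\cU_\pm-\cU_\pm$. Expanding~\eqref{e:null} and taking differences in both $U$ and $V$ gives $\cA_-\subseteq\cA_+^\perp$.

Suppose that $\cA_+^\perp$ contains a nonzero singular matrix $D$. Then $\beta(D,X)=x^\top Xy$ for some nonzero $x$ and $y$, and this functional is constant on $\cU_+$. By~\eqref{e:both}, $h_\cS(x,y)+h_\cS(-x,y)=0$, which is impossible for a convex body. Hence, the determinant is definite on $\cA_+^\perp$, and $\dim\cA_+^\perp\le2$. The same holds for $\cA_-^\perp$. It follows that $\cA_+$ and $\cA_-$ are two-dimensional, definite, and orthogonal complements of each other.

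\emph{Step 4: Normalization.}
Translations and invertible left and right multiplications preserve~\eqref{e:null},~\eqref{e:both}, orthogonality, and the class of ellipsoidal functions. The affine hulls of $\cU_+$ and $\cU_-$ meet at one point, which we move to the origin. Take an orthogonal basis $D_1,D_2$ of $\cA_+$ with $\det D_1=\det D_2$. Then $D_1^{-1}D_2$ has trace zero and determinant one, so it is similar to the rotation $J$ by $\pi/2$. We may therefore assume that $\cA_+$ is spanned by $I$ and $J$.

Now $\cA_+$ consists of the nonnegative multiples of rotations, and $\cA_-$ of the nonnegative multiples of reflections. Equation~\eqref{e:null} becomes $\norm{U}^2-\norm{V}^2=0$. All elements of $\cU_+\cup\cU_-$ thus have the same positive norm, which we scale to one. For unit vectors $x$ and $y$ with polar angles $\xi$ and $\eta$, the first maximum in~\eqref{e:both} depends only on $\xi-\eta$, and the second only on $\xi+\eta$. Both are therefore constant. The constant is one, as the choice $x=Uy$ shows. Hence, $h_\cS(x,y)=\norm{x}\norm{y}$.
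\end{proof}

The third lemma assembles the two-dimensional information.

\begin{lem}\label{lem:glue}
Let $\cK\subset\R^{q\times r}$ be a convex body with $q,r\ge2$. If $h_{F^\top\cK G}$ is ellipsoidal for a dense set of $(F,G)\in\R^{q\times2}\times\R^{r\times2}$, then $h_\cK$ is ellipsoidal.
\end{lem}
\begin{proof}
Write $h_\cK=o+e$, where $o$ is odd and $e$ is even in $x$. The function $e$ is a norm in either argument when the other is nonzero. Let $F=[x\ x']$ and $G=[y\ y']$ belong to the dense set. By~\eqref{e:hell}, $o$ is bilinear on $\im F\times\im G$, the parallelogram law holds there for $e$ in each argument, and
\[
e(x,y)\,e(x',y')=e(x,y')\,e(x',y).
\]
By continuity, these identities hold for all $x,x',y,y'$. Thus, $o(x,y)=x^\top Cy$ for some $C$. Fixing nonzero $x'$ and $y'$ shows that $e$ is the product of a norm of $x$ and a norm of $y$. Both norms obey the parallelogram law, so they come from inner products~\cite{jordan1935}.
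\end{proof}

We can now prove Theorem~\ref{thm:rigid}.

\begin{proof}
The existence of a witness is unaffected by translations and by invertible left and right multiplications.

To see that a matrix ellipsoid has no witness, it suffices to consider $\B$. Let $M^\top v=0$ with $v\ne0$, and let $U$ be the partial isometry in the polar decomposition of $M$. Then $\cF_\B(M)$ contains $U+X'$ for every contraction $X'$ that maps $\ker M$ into $\ker M^\top$ and vanishes on $\im M^\top$. Split $y=y_1+y_2$ with $y_1\in\im M^\top$ and $y_2\in\ker M$, and choose $X'$ with $X'y_2=\norm{y_2}v/\norm{v}$. Then $\norm{(U+X')y+v}>\norm{y}$, so~\eqref{e:witness} fails.

Conversely, suppose that $\cK$ has no witness. By Lemma~\ref{lem:witness}(i), neither has $\cK G$ for any $G\in\R^{r\times2}$ of rank two. Lemmas~\ref{lem:two} and~\ref{lem:glue} show that $h_\cK$ is ellipsoidal. After normalization, $h_\cK(x,y)=\norm{x}\norm{y}$. Thus, $\cK\subseteq\B$, and $\cK y$ is the Euclidean ball of radius $\norm{y}$.

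Since $\B$ is the convex hull of the isometries, it remains to show that $\cK$ contains them all. We prove by induction on $k$ that every isometry $V\in\R^{q\times k}$ forms the first $k$ columns of an element of $\cK$. We already know this for $k=1$. Assume it for some $k<r$, and fix $V$. Let $\mathcal{Z}$ be the set of all $z$ such that $[V\ z]$ forms the first $k+1$ columns of an element of $\cK$. Because $\cK\subseteq\B$, this nonempty compact convex set lies in the unit ball of $\ker V^\top$.

Let $u\in\ker V^\top$ be a unit vector such that $u^\top z$ has a unique maximizer $z_u$ on $\mathcal{Z}$. Such vectors are dense in the unit sphere of $\ker V^\top$. For $\epsilon>0$, put $M_\epsilon=[V\ \ \epsilon u\ \ 0]$. The first $k+1$ columns $[V_\epsilon\ z_\epsilon]$ of any element of $\cF_\cK(M_\epsilon)$ satisfy
\[
\ip{V}{V_\epsilon}+\epsilon u^\top z_\epsilon\ge k+\epsilon u^\top z_u,
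\qquad\ip{V}{V_\epsilon}\le k.
\]
Hence, $u^\top z_\epsilon\ge u^\top z_u$ and $V_\epsilon\to V$ as $\epsilon\to0$. By compactness, $z_\epsilon\to z_u$ uniformly over $\cF_\cK(M_\epsilon)$.

Suppose that $|u^\top z_u|<1$. Since $q>k+1$, there is a nonzero $v\in\ker[V\ u]^\top$ so close to $(u^\top z_u)u-z_u$ that $\norm{z_u+v}<1$. With $y$ the $(k+1)$th coordinate vector, $(M_\epsilon,y,v)$ is then a witness for small $\epsilon$. This contradiction shows that $z_u=\pm u$.

If $z_u=-u$ for some $u$, then $\mathcal{Z}=\{-u\}$. This violates $z_{u'}=\pm u'$ for a unit vector $u'\in\ker V^\top$ orthogonal to $u$. Thus, $z_u=u$ for a dense set of $u$, and $\mathcal{Z}$ contains the unit sphere of $\ker V^\top$. This completes the induction.
\end{proof}

\section{CONSERVATISM OF OUTER APPROXIMATIONS}\label{sec:dich}
\subsection{Exogenous Disturbances}

In this subsection, $E_1=I_n$ and $E_2=0$, so that $r=n$ and $Y=Z\Theta^*+W^*$. Both radii then depend only on $(Z,W^*)$. To describe noise that does not exhaust its bound, fix $W_c\in\inte\cT$. For $\delta\in(0,1]$, define
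\[
\Lambda(\delta)\coloneqq\sup\frac{\rqmi}{\rex},
\]
where the supremum is over all $Z$ of full column rank and all $W^*\in(1-\delta)\cT+\delta W_c$.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds with $E_1=I_n$ and $E_2=0$. If $\cT$ is a matrix ellipsoid, then $\rqmi=\rex$ for all data. Otherwise, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For every stabilizable $\Theta^*$, there are $Z$ of full column rank and $W^*\in\cT$ with three properties: $\Sigma(\cT)=\{\Theta^*\}$; the set $\Sigma(\el)$ contains an unstabilizable system for every matrix ellipsoid $\el\supseteq\cT$; and no $\Sigma_\Phi$ is quadratically stabilizable.
\item For all $(Z,W^*)$ in a neighborhood of this pair in $\R^{T\times d}\times\cT$, the set $\Sigma(\cT)$ is quadratically stabilizable and the last two properties still hold.
\item There are $c_1,c_2>0$, depending only on $\cT$, $W_c$, and the dimensions, such that
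\[
c_1\delta^{-1/2}\le\Lambda(\delta)\le c_2\delta^{-1},\quad 0<\delta\le1.
\]
\end{enumerate}
\end{thm}
\begin{proof}
If $\cT$ is a matrix ellipsoid, its own QMI gives $\Sigma_\Phi=\Sigma(\cT)$. Otherwise, Theorem~\ref{thm:rigid} and Lemma~\ref{lem:witness}(ii) provide a witness $(M,y,v)$ with $\norm{y}=1$ and $\cF_\cT(M)=\{W_0\}$ that satisfies~\eqref{e:growth}.

(i) Set $\theta=[y^\top\ 0]^\top$ and $a=\Theta^*y-\theta$. Stabilizability gives $a\ne0$. The space $\ker M^\top$ contains $v\ne0$ and has dimension at least $T-n\ge d$. We can therefore choose $Z$ of full column rank such that
\begin{equation}\label{e:Z}
M^\top Z=0,\qquad Za=v.
\end{equation}
Take $W^*=W_0$. If $\Theta\in\Sigma(\cT)$, then $W=W_0+Z(\Theta^*-\Theta)$ belongs to $\cT$ and satisfies $\ip{M}{W}=\ip{M}{W_0}$. Hence, $W=W_0$ and $\Theta=\Theta^*$. On the other hand,
\begin{equation}\label{e:inside}
Yy-Z\theta=W^*y+Za\in\inte(\cT y).
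\end{equation}
Lemma~\ref{lem:column} gives the other two properties.

(ii) Inclusion~\eqref{e:inside} and the rank of $Z$ persist under small changes of $(Z,W^*)$. For nearby pairs, the sets $\Sigma(\cT)$ are uniformly bounded, and any limit of their elements is consistent with the original data. These sets therefore shrink to $\{\Theta^*\}$ as the pairs approach the original one. A strict Lyapunov inequality for $\Theta^*$ remains valid on them.

(iii) Keep one pair $(Z,a)$ satisfying~\eqref{e:Z}, and take $W^*=(1-\delta)W_0+\delta W_c$. For $\Theta\in\Sigma(\cT)$, the matrix $W=W^*+Z(\Theta^*-\Theta)\in\cT$ satisfies
\[
\ip{M}{W_0-W}=\delta\ip{M}{W_0-W_c}.
\]
By~\eqref{e:growth}, both $W$ and $W^*$ are within $O(\sqrt\delta)$ of $W_0$, so $\rex=O(\sqrt\delta)$. By convexity,
\[
W^*y+(1-\delta)Za=(1-\delta)(W_0y+v)+\delta W_cy\in\cT y.
\]
Lemma~\ref{lem:column}(i), applied to $\theta=\Theta^*y-(1-\delta)a$, gives $\rqmi\ge\norm{a}/2$ for $\delta\le1/2$. Together with $\Lambda\ge1$, this proves the lower bound.

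For the upper bound, choose $s_0,s_1>0$ with $W_c+s_0\B\subseteq\cT\subseteq W_c+s_1\B$. Take any pair $(Z,W^*)$ allowed in $\Lambda(\delta)$, and let $\sigma$ be the smallest singular value of $Z$. Since $W^*+\delta s_0\B\subseteq\cT$, we have $\rex\ge\delta s_0/\sigma$. The outer matrix ellipsoid $W_c+s_1\B$ gives
\begin{equation}\label{e:upper}
\rqmi\le2s_1/\sigma.
\end{equation}
Thus, $c_2=2s_1/s_0$ suffices.
\end{proof}

By (ii), the failure has positive probability whenever $(Z,W^*)$ has a positive density on $\R^{T\times d}\times\cT$. We make no claim about the size of this probability.

\emph{Remark (Nonconvex noise sets):} The noise $W_0$ in (i) is an extreme point of $\cT$, so it belongs to every compact set whose convex hull is $\cT$. Such a set has the same outer matrix ellipsoids as $\cT$. The first two properties in (i) therefore hold for every compact noise set whose convex hull is a convex body other than a matrix ellipsoid.

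\subsection{General Data Perturbations}

When $E_2\ne0$, the effective noise set $\cT G(\Theta)$ depends on the system, and $\Sigma(\cT)$ need not be convex. We handle this dependence by letting the signal-to-noise ratio grow.

\begin{lem}\label{lem:snr}
Suppose that Assumption~\ref{ass} holds and that $\cT G(\Theta_0)$ has a witness. Then there is a unit vector $y$ with the following property. For every $a\ne0$ and every family $\Theta_\tau\to\Theta_0$ as $\tau\downarrow0$, the true systems $\Theta^*=\Theta_\tau$ can generate data such that $\rex=o(\tau)$ and~\eqref{e:column} holds with $\theta=\Theta_\tau y-\tau a$ for all small $\tau$.
\end{lem}
\begin{proof}
Write $G_0=G(\Theta_0)$. By Lemma~\ref{lem:witness}(ii), $\cT G_0$ has a witness $(M,y,v)$ with $\norm{y}=1$ and a unique maximizer $W_0G_0$, where $W_0\in\cT$. As in~\eqref{e:Z}, choose $Z_0$ of full column rank with $M^\top Z_0=0$ and $Z_0a=v$. Generate the data~\eqref{e:data} from $Z^*=Z_0/\tau$ and $W^*=W_0$.

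If $\Theta=\Theta_\tau-\tau D$ is consistent, then some $W\in\cT$ satisfies
\[
Z_0D=(W-W_0)\bigl(G(\Theta_\tau)-\tau E_2^\top D\bigr).
\]
Since $Z_0$ is injective and $\cT$ is bounded, these matrices $D$ are uniformly bounded for small $\tau$. Any limit $(D,W)$ as $\tau\downarrow0$ satisfies $Z_0D=WG_0-W_0G_0$. Pairing with $M$ gives $WG_0=W_0G_0$, and thus $D=0$. This proves $\rex=o(\tau)$.

Next, put $\eta_\tau=E_1^\top y+E_2^\top\theta$. Then $Yy-Z\theta=W_0\eta_\tau+v$ and $\eta_\tau\to G_0y$. Since $W_0G_0y+v\in\inte(\cT G_0y)$, continuity of $h_\cT$ gives $W_0\eta_\tau+v\in\cT\eta_\tau$ for small $\tau$.
\end{proof}

\begin{thm}\label{thm:general}
Suppose that Assumption~\ref{ass} holds. Then exactly one of the following statements is true.
\begin{enumerate}[label=(\alph*)]
\item There is a matrix ellipsoid $\el\supseteq\cT$ such that $h_\el=h_\cT$ and $\Sigma(\el)=\Sigma(\cT)$ for all data.
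\item There is a nonempty open set of true systems each of which, for every $c>0$, can generate data with $\rex<\infty$ and $\rqmi>c\,\rex$.
\end{enumerate}
\end{thm}
\begin{proof}
Statement (a) implies $\rqmi=\rex$ and thus excludes (b). Let $\mathcal{O}$ be the set of $G\in\R^{r\times n}$ for which $\cT G$ has a witness. By Lemma~\ref{lem:witness}(i), it is open and invariant under invertible right multiplications.

Suppose that $\mathcal{O}$ is nonempty. The matrices $[I\ \Theta^\top]^\top S$ with $S$ invertible are dense in $\R^{(n+d)\times n}$, and $E^\top$ is surjective. Hence, the matrices $G(\Theta)S$ are dense in $\R^{r\times n}$, and the open set $\{\Theta\mid G(\Theta)\in\mathcal{O}\}$ is nonempty. For $\Theta_0$ in this set, apply Lemma~\ref{lem:snr} with $\Theta_\tau=\Theta_0$. By Lemma~\ref{lem:column}(i), $\rqmi\ge\tau\norm{a}$, whereas $\rex=o(\tau)$. This proves (b).

Suppose that $\mathcal{O}$ is empty, and let $k=\min\{n,r\}\ge2$. For any $V\in\R^{r\times k}$ of rank $k$, the convex body $\cT V$ has no witness, since otherwise $[V\ 0]\in\mathcal{O}$. By Theorem~\ref{thm:rigid}, it is a matrix ellipsoid. Lemma~\ref{lem:glue} then gives a matrix ellipsoid $\el$ with $h_\el=h_\cT$. By~\eqref{e:reflexive}, $\cT\subseteq\el$, and the matrix ellipsoids $\cT V$ and $\el V$ coincide. Each $G(\Theta)$ factors as $VG'$ with such a $V$. Therefore, $\cT G(\Theta)=\el G(\Theta)$ for all $\Theta$, which proves (a).
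\end{proof}

Case (b) concerns the size of the uncertainty. For rapidly sampled plants, the same construction also makes stabilization fail.

\begin{prp}\label{prp:fast}
Suppose that Assumption~\ref{ass} holds. Let $\Theta_0=[I_n\ 0]^\top$, and suppose that $\cT G(\Theta_0)$ is a convex body other than a matrix ellipsoid. Let $(A_c,B_c)$ be stabilizable in continuous time. Then, for all small $\tau>0$, the system $(I+\tau A_c,\tau B_c)$ can generate data for which $\Sigma(\cT)$ is quadratically stabilizable but no $\Sigma_\Phi$ is.
\end{prp}
\begin{proof}
By Theorem~\ref{thm:rigid}, Lemma~\ref{lem:snr} applies. Set $\Theta_c=[A_c\ B_c]^\top$, $\Theta_\tau=\Theta_0+\tau\Theta_c$, and $a=\Theta_cy$, which is nonzero by stabilizability. Then $\theta=[y^\top\ 0]^\top$, so Lemma~\ref{lem:column}(ii) gives the claim about $\Sigma_\Phi$. Choose $K$ and $P\succ0$ such that $A_K=A_c+B_cK$ satisfies $A_KP+PA_K^\top\prec0$. Uniformly on $\Sigma(\cT)$, we have $A+BK=I+\tau A_K+o(\tau)$. Hence, $(A+BK)P(A+BK)^\top\prec P$ for small $\tau$.
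\end{proof}

\subsection{Minkowski Sums}

We now determine which case applies to the noise sets of~\cite{kaminagaTAC,kaminagaConvex}. Let
\[
\cT=\bigoplus_{k=1}^NF_k\,\el(C_k,Q_k,R_k)\,G_k
\]
with nonzero $F_k$ and $G_k$, and set $\widetilde Q_k=F_kQ_kF_k^\top$ and $\widetilde R_k=G_k^\top R_kG_k$.

\begin{prp}\label{prp:sum}
Suppose that Assumption~\ref{ass} holds. Then case (a) of Theorem~\ref{thm:general} occurs if and only if all $\widetilde Q_k$ are proportional to one another and all $\widetilde R_k$ are proportional to one another. In that case, $\cT$ is a matrix ellipsoid.
\end{prp}
\begin{proof}
The $k$th summand is a translate of $\widetilde Q_k^{1/2}\B\widetilde R_k^{1/2}$. If $\widetilde Q_k=a_kQ$ and $\widetilde R_k=b_kR$ with $a_k,b_k>0$, then $\cT$ is a translate of $(\sum_k\sqrt{a_kb_k})\,Q^{1/2}\B R^{1/2}$. It has nonempty interior, so it is a matrix ellipsoid and (a) holds.

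Conversely, (a) and~\eqref{e:hell} give $Q\succ0$ and $R\succ0$ with
\[
\sum_{k=1}^N\sqrt{x^\top\widetilde Q_kx}\,\sqrt{y^\top\widetilde R_ky}
=\sqrt{x^\top Qx}\,\sqrt{y^\top Ry}.
\]
Change coordinates so that $Q=I$, and fix $y$ outside every $\ker\widetilde R_k$. We obtain $\sum_k\sqrt{x^\top S_kx}=\norm{x}$, where $S_k$ is a positive multiple of $\widetilde Q_k$. A sum of convex functions is differentiable only where each term is. Since $S_k\ne0$, this forces $S_k\succ0$.

On any great circle with angle $t$, we can write $\sqrt{x^\top S_kx}=c_k|1+\zeta_ke^{2it}|$ with $c_k>0$ and complex $|\zeta_k|<1$. Merge the terms with equal $\zeta_k$, and suppose that $|\zeta_1|=\max_k|\zeta_k|>0$. The function
\[
\sum_kc_k(1+\zeta_kz)^{1/2}(1+\bar\zeta_k/z)^{1/2}
\]
is holomorphic for $|\zeta_1|<|z|<1/|\zeta_1|$ and equals one on the unit circle, so it is constant. As $z\to-1/\zeta_1$, however, the derivative of its first term is unbounded, while those of the other terms are bounded. Thus, all $\zeta_k$ vanish. Each $x^\top S_kx$ is constant on every great circle, so $\widetilde Q_k$ is proportional to $Q$. Exchanging $x$ and $y$ gives the claim for $\widetilde R_k$.
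\end{proof}

\emph{Remark (Relation to volume minimization):} The program in~\cite{kaminagaConvex} minimizes the volume over the shape matrices $\sum_k\widetilde Q_k/\alpha_k$ and $\sum_k\alpha_k\widetilde R_k$. In the proportional case, the weights $\alpha_k=\sqrt{a_k/b_k}$ reproduce $\cT$, so that program is exact. In every other case under Assumption~\ref{ass}, no choice of multiplier has a bounded worst-case ratio.

\section{ANALYTICAL EXAMPLES}\label{sec:ex}

Unless stated otherwise, the examples concern exogenous disturbances, $Z$ has full column rank, and $\sigma$ is its smallest singular value.

\subsection{Application to Standard Noise Models}

The proof of Theorem~\ref{thm:main} chooses the regressors to suit the noise set. For the following models, $\rex=0<\rqmi$ can occur for almost any prescribed regressors.

First, let $\cT$ consist of the matrices whose rows have Euclidean norm at most $\epsilon$, or of those whose entries have modulus at most $\epsilon$. For almost every $Z$, there is $x\in\ker Z^\top$ with no zero entries. Let $s$ be its sign vector, let $\mathbf 1$ be the vector of ones, and let $w$ be the admissible row that maximizes $\mathbf 1^\top w$. Then $W^*=sw^\top$ is the only maximizer of $\ip{x\mathbf 1^\top}{\cdot}$ on $\cT$, and hence $\Sigma(\cT)=\{\Theta^*\}$. For a unit vector $y$ orthogonal to $w$, we have $W^*y=0$ and $\cT y\supseteq[-\epsilon,\epsilon]^T$. With $z_t$ denoting the rows of $Z$, Lemma~\ref{lem:column}(i) gives
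\[
\rex=0,\qquad\rqmi\ge\frac{\epsilon}{\max_t\norm{z_t}}.
\]
For bounded regressors, this lower bound does not decay with $T$.

If the same bounds are imposed on measurement noise, so that $E=I$, then $\cT G([I\ 0]^\top)$ is a set of the same type with bound $\sqrt2\epsilon$ or $2\epsilon$. It is not a matrix ellipsoid by the preceding paragraph, so Proposition~\ref{prp:fast} applies. The entrywise case is the noise model of the control experiment in~\cite{kaminagaConvex}.

Next, let $\cT=\el(0,I,R_1)\oplus\el(0,I,R_2)$ describe two energy-bounded sources, with $R_1$ not proportional to $R_2$. By Proposition~\ref{prp:sum} and Theorem~\ref{thm:rigid}, $\cT$ has a witness. Since $\cT$ is invariant under orthogonal left multiplication, we can rotate the witness so that $M^\top Z=0$ and $v\in\im Z$ for any given $Z$. The proof of Theorem~\ref{thm:main}(i), with $a=Z^\dagger v$ and $\theta=\Theta^*y-a$, then gives $\rex=0<\rqmi$.

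\subsection{Sharpness of the Dichotomy}

\emph{The exponents.} If $\cT$ is a polytope, then $\norm{X-X_0}_F$ is bounded by a constant multiple of $\ip{M}{X_0-X}$, which improves~\eqref{e:growth}. The proof of Theorem~\ref{thm:main}(iii) then gives $\rex=O(\delta)$, so $\Lambda(\delta)$ has order $\delta^{-1}$.

Now let $\cT$ be the Frobenius unit ball and $W_c=0$. This set is not a matrix ellipsoid, because $h_\cT=h_\B$ and $\cT\ne\B$. Given $\norm{W^*}_F\le1-\delta$, choose $D$ of rank one with $\norm{D}=\sqrt\delta/\sigma$, $\norm{ZD}_F=\sqrt\delta$, and $\ip{W^*}{ZD}\ge0$. Then $\norm{W^*-ZD}_F^2\le(1-\delta)^2+\delta\le1$, so $\rex\ge\sqrt\delta/\sigma$. By~\eqref{e:upper}, $\Lambda(\delta)\le2\delta^{-1/2}$.

\emph{The data length.} Let $d\le T<2n+m$ and
\[
\cT=\{W\mid\norm{W}\le1,\ \norm{W}_*\le n-\tfrac12\}.
\]
Again, $h_\cT=h_\B$ and $\cT\ne\B$. For any $W^*\in\cT$, the matrix $W'=(I-ZZ^\dagger)W^*$ has rank at most $T-d\le n-1$. Take unit vectors $y\in\ker W'$ and $u\in\im Z$ with $\norm{Z^\dagger u}=1/\sigma$. Both matrices $W'\pm\frac12uy^\top$ belong to $\cT$, and they correspond to two consistent systems at distance $1/\sigma$. Thus, $\rex\ge1/(2\sigma)$, and~\eqref{e:upper} gives $\rqmi\le4\rex$ for all such data. The threshold $2n+m$ therefore cannot be lowered.

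\emph{The state dimension.} Let $n=1$, let $\cT\subset\R^T$ be any convex body, and let $\rho>\rex$. By compactness, the quadratic function
\[
\rho^2-\norm{Z^\dagger(W-W^*)}^2+\lambda\norm{(I-ZZ^\dagger)(W-W^*)}^2
\]
is positive on $\cT$ for large $\lambda$, as in Finsler's lemma. It defines a multiplier with $\rho(\Sigma_\Phi)=\rho$. Hence, $\rqmi=\rex$ for every convex body, and the dichotomy has no counterpart in the vector-valued case.

\section{CONCLUSIONS}\label{sec:con}

We have classified the convex noise bodies for which an outer QMI inflates the model uncertainty by a bounded factor, assuming at least two states, two noise channels, and $2n+m$ samples. They are exactly those that one matrix ellipsoid describes without loss. For any other disturbance set in this class, some data identify the system uniquely while every outer QMI fails to yield a quadratically stabilizing controller. A method with a uniform guarantee must therefore use more than an outer QMI of the noise set, for instance by approximating the set of consistent systems directly. Our constructions choose the samples freely. Whether the dichotomy holds for data restricted to one trajectory remains open.

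\end{document}
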